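\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eb}{\bar e}
\newcommand{\head}[1]{\medskip\textsc{#1:}}

\begin{document}

\title[Dynamic Contract Design with Convex Self-Control]{Dynamic Contract Design with Convex Self-Control: Loot Boxes for Naive Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monopolist may offer any finite tree of menus and lotteries to a consumer with convex self-control costs. Her commitment and temptation utilities are linear in money and in probabilities. She underestimates her future self-control costs by a fixed factor, and she judges each option by the continuation she expects. With known preferences and ties going to the monopolist, we solve the problem exactly for every number of rounds. It is optimal to sell a sequence of lotteries with weakly improving odds, each displayed next to a decoy. For a fully naive consumer we find the limit of profit as the number of rounds grows. A single sequence of contracts approaches this limit for every temptation utility and every convex cost function, provided that the monopolist knows the commitment utility and the alternative with the least excess temptation.
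\end{abstract}

\maketitle

This paper determines how much a monopolist can earn from a naive consumer with convex self-control costs when it designs the whole selling procedure, and which procedure earns that amount. Convex costs were added to the model of \citet{GP} by \citet{FL} and \citet{NT}. The work of \citet{DM}, \citet{ES} and \citet{HK} shows how a firm profits from a bait, an option that a naive consumer wrongly expects to take. \citet{MNO19,MNO20} discovered that under convex costs or limited willpower the firm also wants a tempting decoy, so that the product it sells appears as a compromise. Their compromising contract is a single menu of sure offers, tailored to a fully naive consumer whose preferences are known. When choice depends on the menu, the usual revelation principle does not justify attention to single menus, and we show that the restriction matters.

Consider a costless good with commitment utility $0$ and temptation utility $2$. Let the cost of forgoing $t$ units of temptation be $t^2$, and let the consumer be fully naive. The best single menu earns $1$, even if it may contain lotteries. Now display the good at price $1$ next to a box that costs $3/4$ and contains the good with probability $5/8$. The consumer is willing to take the box as a compromise, planning to leave if it is empty. When it is empty she is offered the good at price $1$, and she buys it. Expected profit is $9/8$. More rounds raise it towards $4/3$, and no procedure earns more.

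We obtain three results, in a model where the consumer has the same cost function in every round and judges each option by the continuation she expects. Proposition \ref{prop:main} gives an optimal contract among all finite trees of menus and lotteries with at most $n$ rounds. It covers every convex cost function and every proportional underestimate of that function, when preferences and beliefs are known and ties favor the monopolist. Each round offers three options: leave, open a box, or buy the decoy outright. The odds weakly improve after each empty box. This is the format of many ``loot boxes'' in video games.

The other two results concern a fully naive consumer. Proposition \ref{prop:limit} gives the limit of profit in closed form. It depends only on her marginal cost of self-control at the strongest temptation she can be made to resist. If the cost function is smooth, has positive curvature at that point, and exploitation is profitable, then every optimal $n$-round contract imposes self-control costs of order $n$, although profit stays bounded. Proposition \ref{prop:unknown} shows that the monopolist can approach the limit profit without knowing her temptation utility or her cost function, and without a prior over them. It must know her commitment utility and which alternative has the least excess temptation.

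The closest result on loot boxes is due to \citet{Gan}, who shows that a box with constant odds is optimal against a naive buyer who weights probabilities. His buyer, like ours, always believes that the current draw is her last; see also \citet{EbS}. Here probabilities are not distorted, transfers may have either sign, and the decoy plays an essential role. That convex costs make choice among lotteries nonlinear is known from \citet{FL} and \citet{NT}. \citet{OS} design extensive forms with decoys for a principal who picks a frame at each stage, and they extract full surplus from naive types. \citet{AZZ} obtain full extraction from sophisticated non-expected-utility buyers through compound lotteries. In our problem the monopolist can influence the consumer only through options she is free to take, which bounds profit and makes experimenting on her risky. Our welfare result contrasts with \citet{GZ}, where the loss from naive present bias vanishes as the horizon grows.

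\section{Model}

Let $X$ be a finite set of at least two alternatives. Alternative $x$ has commitment utility $u(x)$, temptation utility $v(x)$ and production cost $c(x)$. Its \emph{surplus} is $s(x)=u(x)-c(x)$, and its \emph{excess temptation} is $e(x)=v(x)-u(x)$. We assume that $e$ has a unique minimizer $y^*$, for instance buying nothing. Adding a constant to $v$ changes no choice, so we normalize $e(y^*)=0$. Let $z^*$ be a maximizer of $e$, and put $\eb=e(z^*)>0$. For a probability distribution $q$ on $X$, $e(q)$ and $s(q)$ denote expectations. The self-control cost $\varphi:\mathbb R_+\to\mathbb R_+$ is continuous, convex and strictly increasing, with $\varphi(0)=0$.

A \emph{contract} is a finite tree. Each leaf is an offer $(x,p)$, where $p\in\mathbb R$ is the total payment, and yields profit $p-c(x)$. Every other node is either a \emph{lottery}, whose outcome the consumer observes, or a \emph{menu}, at which she selects a branch. We identify a node with the contract that starts there. The number of \emph{rounds} is the largest number of menus on a path. Charging a \emph{fee} for a branch means adding that amount to every price below it. The monopolist commits to the tree, and there is no discounting.

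The consumer believes that her future cost function will be $\beta\varphi$, where $\beta\in[0,1)$. She is \emph{fully naive} if $\beta=0$. Each contract $C$ has a perceived utility $U(C)$, an excess temptation $e(C)\in[0,\eb]$, and a temptation value $V(C)=U(C)+e(C)$. At a leaf $(x,p)$ we have $U=u(x)-p$ and $e=e(x)$. At a lottery, $U$ and $e$ are the expectations over the branches. At a menu $C$, taking option $A$ forgoes temptation $t_A=\max_{A'\in C}V(A')-V(A)$. Beforehand the consumer expects to take an option $Y$, and on arrival she takes an option $B$, where
\begin{equation}\label{eq:choice}
Y\in\arg\max_{A\in C}\{U(A)-\beta\varphi(t_A)\},\qquad
B\in\arg\max_{A\in C}\{U(A)-\varphi(t_A)\}.
\end{equation}
We call these maximands the \emph{expected} and the \emph{actual score}. We set $U(C)=U(Y)-\beta\varphi(t_Y)$ and $e(C)=e(Y)$. She accepts a contract if its perceived utility is nonnegative. We write $\Pi(C)$ for expected profit under her actual choices.

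Thus she is tempted by what she expects an option to bring. Anticipated self-control costs lower $U$ and $V$ through the continuation value, as in the recursive models of \citet{KKS} and \citet{AIS}. Her self-control is not depleted between rounds, and she does not revise $\beta$. With one round, no lotteries and $\beta=0$, this is the model of \citet{MNO19}. As in that paper, ties go to the monopolist, except in Section \ref{sec:unknown}. All our upper bounds hold however ties in \eqref{eq:choice} are broken.

The analysis rests on a change of variables and one inequality. Define
\[
f(t)=t+\varphi(t),\qquad \tau=f^{-1},\qquad \psi(d)=\varphi(\tau(d))=d-\tau(d).
\]
Since $f$ is convex and strictly increasing, $\tau$ is concave. Hence $\psi$ is convex, continuous and strictly increasing, with $\psi(0)=0$. In a menu of two options whose excess temptations differ by $d$, the consumer is indifferent when the more tempting one is worse by $\psi(d)$ in terms of $U$. Resisting it then means forgoing temptation $\tau(d)$.

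Take any menu $C$, with $Y$ and $B$ as in \eqref{eq:choice}, and put
\[
L=U(C)-U(B),\qquad \Delta=e(B)-e(C),\qquad d=f(t_B).
\]
Here $L$ is the perceived utility that she loses in this round, and the self-control cost she pays is $\varphi(t_B)=\psi(d)$. We claim that
\begin{equation}\label{eq:step}
\Delta\ge0,\qquad 0\le d\le \eb-e(B),\qquad L\le(1-\beta)\psi(d+\Delta)-\psi(d).
\end{equation}
Let $\rho=U(Y)-U(B)$. By \eqref{eq:choice},
\[
\beta[\varphi(t_Y)-\varphi(t_B)]\le\rho\le\varphi(t_Y)-\varphi(t_B).
\]
Since $\beta<1$, this forces $t_Y\ge t_B$ and $\rho\ge0$. Therefore $\Delta=t_Y-t_B+\rho\ge0$. If $Z$ is an option with the highest $V$, then $U(B)-\varphi(t_B)\ge U(Z)$. So $e(Z)-e(B)=t_B+U(B)-U(Z)\ge d$, which gives the second claim. Finally, $d+\Delta=\varphi(t_B)+t_Y+\rho\le f(t_Y)$, so $t_Y\ge\tau(d+\Delta)$. It follows that
\[
L=\Delta+t_B-t_Y-\beta\varphi(t_Y)\le\Delta+\tau(d)-\tau(d+\Delta)-\beta\psi(d+\Delta),
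\]
and the right side equals $(1-\beta)\psi(d+\Delta)-\psi(d)$.

\subsection{Solving for the Optimal Contract with $n$ Rounds}

We first construct a contract and then show that no other earns more. For $b\in[0,\eb]$ let
\begin{equation}\label{eq:h}
h(b)=\max_{0\le d\le\eb-b}\{(1-\beta)\psi(d+b)-\psi(d)\}.
\end{equation}
This function is continuous and nonnegative, and $h(0)=0$. It will be the fee for a box with excess temptation $b$. For $\pi\in\mathbb R$ let
\[
R_\pi(q)=q(y^*)\,\pi+\sum_{x\ne y^*}q(x)s(x),
\]
and define
\begin{equation}\label{eq:rec}
\pi_0=s(y^*),\qquad \pi_j=\max_q\,\{R_{\pi_{j-1}}(q)+h(e(q))\}\quad(j\ge1).
\end{equation}
Taking $q$ degenerate shows that $\pi_j\ge\pi_{j-1}$ and $\pi_1\ge\max_x s(x)$.

Let $q_j$ be a maximizer in \eqref{eq:rec}. The objective is affine on each polytope $\{q:e(q)=b\}$, and the vertices of that polytope have at most two outcomes. So we can take each $q_j$ to have at most two outcomes. If $\pi_j=\pi_{j-1}$, we take $q_{j+1}=q_j$. Otherwise, adding the optimality conditions of $q_j$ and $q_{j+1}$ gives $(\pi_j-\pi_{j-1})(q_{j+1}(y^*)-q_j(y^*))\ge0$. In both cases $q_{j+1}(y^*)\ge q_j(y^*)$.

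\head{Loot Box Contract} Let $G_0$ be the offer $(y^*,u(y^*))$. For $j\ge1$, put $b=e(q_j)$, let $d$ attain the maximum in \eqref{eq:h}, and put $D=d+b\le\eb$. The contract $G_j$ is a menu with three options.
\begin{itemize}
\item The \emph{bait} is $y^*$ at price $u(y^*)-\beta\psi(D)$.
\item The \emph{box} carries the fee $h(b)$ and draws $x$ from $q_j$. If $x\ne y^*$, the consumer receives $x$ and pays a further $u(x)$. If $x=y^*$, the box is empty and she moves to $G_{j-1}$.
\item The \emph{decoy} is $z^*$ at price $v(z^*)-\tau(D)-\beta\psi(D)$.
\end{itemize}

We show by induction that $U(G_j)=e(G_j)=0$ and $\Pi(G_j)=\pi_j$. This is clear for $j=0$. If it holds for $j-1$, the box has $U=-h(b)$ and $e=b$, and the three options are valued as follows.
\[
\begin{array}{l|ccc}
 & U & V & t\\ \hline
\text{bait} & \beta\psi(D) & \beta\psi(D) & \tau(D)\\
\text{box} & \psi(d)-(1-\beta)\psi(D) & \beta\psi(D)+\tau(D)-\tau(d) & \tau(d)\\
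\text{decoy} & \beta\psi(D)+\tau(D)-\eb & \beta\psi(D)+\tau(D) & 0
\end{array}
\]
Since $\tau(D)-\eb\le-\psi(D)$, both scores of the decoy are at most $-(1-\beta)\psi(D)$. The expected score of the bait is $0$, and that of the box is $-(1-\beta)[\psi(D)-\psi(d)]\le0$. So she expects to take the bait, and $U(G_j)=e(G_j)=0$. The actual scores of the bait and the box both equal $-(1-\beta)\psi(D)$. So she takes the box, and $\Pi(G_j)=h(b)+R_{\pi_{j-1}}(q_j)=\pi_j$.

\head{Arbitrary Contract} A general contract may move the consumer through many intermediate plans, randomize prices, and condition on the whole history. We bound all such contracts at once by a concave function of $e(C)$, in the spirit of the concavification method of \citet{AM}. Let
\[
W(C)=\Pi(C)+U(C),\qquad S_n(b)=\max\{R_{\pi_n}(q):e(q)=b\}.
\]
The function $S_n$ is concave on $[0,\eb]$, because mixing distributions mixes both $e(q)$ and $R_{\pi_n}(q)$. Since $y^*$ is the only alternative with $e=0$, we have $S_n(0)=\pi_n$. For $n\ge1$, the monotonicity of $\pi_n$ and \eqref{eq:rec} give
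\begin{equation}\label{eq:S}
S_{n-1}(b)\le S_n(b),\qquad S_{n-1}(b)+h(b)\le\pi_n=S_n(0).
\end{equation}
We claim that every contract $C$ with at most $n\ge0$ rounds satisfies
\begin{equation}\label{eq:bound}
W(C)\le S_n(e(C)).
\end{equation}

The proof is by induction on the height of the tree. At a leaf $(x,p)$ we have $W=s(x)\le S_n(e(x))$, using $\pi_n\ge s(y^*)$. At a lottery, \eqref{eq:bound} follows from Jensen's inequality. Now let $C$ be a menu. The chosen option $B$ has at most $n-1$ rounds, and $W(C)=W(B)+L$. Put $b=e(B)$, and write $\Delta=\theta b$ with $\theta\in[0,1]$, so that $e(C)=(1-\theta)b$. By \eqref{eq:step} and the convexity of $\psi$,
\begin{align*}
L&\le(1-\beta)\big[\theta\psi(d+b)+(1-\theta)\psi(d)\big]-\psi(d)\\
&\le\theta\big[(1-\beta)\psi(d+b)-\psi(d)\big]\le\theta h(b).
\end{align*}
The last step uses $d\le\eb-b$. The induction hypothesis, \eqref{eq:S} and concavity now give
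\begin{align*}
W(C)&\le(1-\theta)S_{n-1}(b)+\theta\big[S_{n-1}(b)+h(b)\big]\\
&\le(1-\theta)S_n(b)+\theta S_n(0)\le S_n(e(C)).
\end{align*}
This proves \eqref{eq:bound}. For $n\ge1$ we have $\pi_n\ge\max_x s(x)$, so $S_n\le\pi_n$ everywhere. An accepted contract therefore earns $\Pi(C)\le W(C)\le\pi_n$. We have proved our main result.

\begin{proposition}\label{prop:main}
Let $\beta\in[0,1)$ and $n\ge1$.
\begin{enumerate}
\item No accepted contract with at most $n$ rounds earns more than $\pi_n$, however ties are broken.
\item With ties going to the monopolist, the loot box contract $G_n$ is accepted and earns $\pi_n$. In each round the consumer expects to take the bait and takes the box.
\item The boxes can be chosen so that each has at most two outcomes and the probability of a prize weakly rises after every empty box.
\end{enumerate}
\end{proposition}

The recursion \eqref{eq:rec} solves the one-round problem repeatedly, each time replacing the surplus of the bait by the profit still to be made from a consumer who holds it. When $\beta=0$, convexity lets us take $d=\eb-b$ in \eqref{eq:h}, so that
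\begin{equation}\label{eq:h0}
h(b)=\psi(\eb)-\psi(\eb-b).
\end{equation}
The decoy then has the same price $u(z^*)+\psi(\eb)$ in every round. A box that contains $x$ for sure gives the compromising contract of \citet{MNO19}, and $u(x)+h(e(x))$ solves their implicit equations for its price.

In the opening example $\eb=2$ and $\tau(\eb)=\psi(\eb)=1$. A box that leaves temptation $t\in[0,1]$ to be resisted has fee $1-t^2$ and is empty with probability $(t+t^2)/2$. Maximizing over $t$ in \eqref{eq:rec} gives the following values.
\[
\begin{array}{l|cccc}
\text{rounds left} & 1 & 2 & 3 & \to\infty\\ \hline
\text{probability of the prize} & 1 & 5/8 & 185/392 & 0\\
\text{fee} & 1 & 3/4 & 115/196 & 0\\
\text{expected profit} & 1 & 9/8 & 529/448 & 4/3
\end{array}
\]
With two or more rounds, the consumer pays more on average than the outright price that she turns down.

The gain does not require full naivety. Suppose that $z^*$ maximizes $s$ and that $\varphi'(0)=0$. Since $h(b)\le h(\eb)=(1-\beta)\psi(\eb)$, we have $\pi_1=s(z^*)+h(\eb)$. A box for $z^*$ that is empty with probability $d/\eb$ has fee $h(\eb-d)\ge h(\eb)-\psi(d)$. Hence $\pi_2\ge\pi_1+h(\eb)d/\eb-\psi(d)$. As $\psi(d)\le\varphi(d)=o(d)$, we get $\pi_2>\pi_1$ for every $\beta<1$.

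\subsection{Solving for Profit and Self-Control Costs with Many Rounds}

From here on $\beta=0$. Let $\lambda$ be the left derivative of $\varphi$, and define
\[
\kappa=\frac{\lambda(\tau(\eb))}{1+\lambda(\tau(\eb))}\in(0,1),\qquad
\pi_\infty=\max_{x\in X}\{s(x)+\kappa e(x)\}.
\]
The number $\kappa$ is the left derivative of $\psi$ at $\eb$. By \eqref{eq:h0}, $h(b)\le\kappa b$, and $h(b)/b\to\kappa$ as $b\downarrow0$.

\head{Limit Profit} Clearly $\pi_0\le\pi_\infty$. If $\pi_{n-1}\le\pi_\infty$, then for every $q$,
\begin{equation}\label{eq:ind}
R_{\pi_{n-1}}(q)+h(e(q))\le q(y^*)\pi_{n-1}+\sum_{x\ne y^*}q(x)[s(x)+\kappa e(x)]\le\pi_\infty .
\end{equation}
So $\pi_n$ increases to a limit $\pi\le\pi_\infty$. For $x\ne y^*$ and $\alpha\in(0,1]$, a box that contains $x$ with probability $\alpha$ and is otherwise empty gives
\begin{equation}\label{eq:alpha}
\pi_n\ge(1-\alpha)\pi_{n-1}+\alpha s(x)+h(\alpha e(x)).
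\end{equation}
Letting $n\to\infty$ yields $\pi\ge s(x)+h(\alpha e(x))/\alpha$. Letting $\alpha\downarrow0$, and recalling that $\pi\ge s(y^*)$, we obtain $\pi=\pi_\infty$.

If $\varphi$ is linear on $[0,\tau(\eb)]$, then $h(b)=\kappa b$ and $\pi_1=\pi_\infty$. Suppose instead that $\varphi$, and hence $\psi$, is strictly convex, and that $\pi_\infty>s(y^*)$. The first inequality in \eqref{eq:ind} is then strict unless $q(y^*)=1$, so $\pi_n<\pi_\infty$ for all $n$ by induction. If two consecutive terms were equal, the sequence would be constant from then on and could not converge to $\pi_\infty$. Hence it is strictly increasing.

\head{Speed of Convergence} Assume now that $\pi_\infty>s(y^*)$, and that $\varphi$ is twice continuously differentiable on $[0,\tau(\eb)]$ with $\varphi''(\tau(\eb))>0$. Then $\psi$ is twice continuously differentiable on $[0,\eb]$ with $\psi''(\eb)>0$. Because $\psi'$ is nondecreasing, the ratio $(\kappa-\psi'(r))/(\eb-r)$ extends to a positive continuous function on $[0,\eb]$. So there are $\gamma_1,\gamma_2>0$ with
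\begin{equation}\label{eq:curv}
\gamma_1(\eb-r)\le\kappa-\psi'(r)\le\gamma_2(\eb-r)\qquad\text{for } r\in[0,\eb].
\end{equation}
In particular $h(b)\ge\kappa b-\gamma_2b^2/2$. Applying \eqref{eq:alpha} to an alternative that attains $\pi_\infty$ gives
\[
\pi_\infty-\pi_n\le(1-\alpha)(\pi_\infty-\pi_{n-1})+\gamma_2\eb^2\alpha^2/2 .
\]
Take the usual Frank--Wolfe step $\alpha=2/(n+1)$. Since $\frac{n-1}{n}+\frac1{n+1}\le1$, induction gives
\begin{equation}\label{eq:rate}
\pi_\infty-\pi_n\le\frac{2\gamma_2\eb^2}{n+1}\qquad(n\ge1).
\end{equation}

\head{Self-Control Costs} Take any accepted contract. Let $(L_i,\Delta_i,d_i)$ belong to the $i$th menu on the realized path, and let $x$ be the alternative delivered. Her total self-control cost is $\sum_i\psi(d_i)$. Lotteries preserve $U$ and $e$ in expectation, and both are nonnegative at the root. Therefore
\begin{equation}\label{eq:account}
\Pi\le\E\, s(x)+\E\sum_iL_i,\qquad \E\sum_i\Delta_i\le\E\, e(x).
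\end{equation}
These two inequalities need no smoothness. Together they give $\E\sum_i(\kappa\Delta_i-L_i)\le\pi_\infty-\Pi$.

Under the assumptions of the previous step, \eqref{eq:step} and \eqref{eq:curv} give $\Delta_i\le\eb-d_i$ and
\[
\kappa\Delta_i-L_i\ge\int_{d_i}^{d_i+\Delta_i}\gamma_1(\eb-r)\,dr\ge\frac{\gamma_1}2\,\Delta_i(\eb-d_i).
\]
If $\Pi\ge\pi_\infty-\varepsilon$ with $\varepsilon>0$, it follows that
\begin{equation}\label{eq:slack}
\E\sum_i\Delta_i^2\le\E\sum_i\Delta_i(\eb-d_i)\le\frac{2\varepsilon}{\gamma_1}.
\end{equation}
Put $g=\pi_\infty-\max_xs(x)$. It is positive, because $\pi_\infty>s(y^*)$ and $\kappa e(x)>0$ for $x\ne y^*$. Since $L_i\le\Delta_i$, \eqref{eq:account} gives $\E\sum_i\Delta_i\ge g-\varepsilon$.

Call round $i$ \emph{hard} if $d_i>\eb/2$. By \eqref{eq:slack}, the other rounds contribute at most $4\varepsilon/(\gamma_1\eb)$ to $\E\sum_i\Delta_i$. So the hard rounds contribute at least $g/2$ whenever $\varepsilon\le\varepsilon_0:=g/(2+8/(\gamma_1\eb))$. If $H$ is the number of hard rounds, the Cauchy--Schwarz inequality and \eqref{eq:slack} give $(g/2)^2\le\E H\cdot2\varepsilon/\gamma_1$. That is,
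\[
\E H\ge\frac{\gamma_1g^2}{8\varepsilon}.
\]
Each hard round costs her at least $\psi(\eb/2)$, and no round costs more than $\psi(\eb)$. In a contract with at most $n$ rounds $H\le n$, so $\pi_\infty-\pi_n\ge\min\{\varepsilon_0,\gamma_1g^2/(8n)\}$. Together with \eqref{eq:rate}, this establishes the next result.

\begin{proposition}\label{prop:limit}
Let the consumer be fully naive.
\begin{enumerate}
\item The supremum of profit over all accepted contracts is
\[
\pi_\infty=\lim_{n\to\infty}\pi_n=\max_{x\in X}\{(1-\kappa)u(x)+\kappa v(x)-c(x)\}.
\]
\item If $\varphi$ is linear on $[0,\tau(\eb)]$, one round attains $\pi_\infty$. If $\varphi$ is strictly convex and $\pi_\infty>s(y^*)$, every additional round strictly raises profit.
\item Suppose that $\pi_\infty>s(y^*)$ and that $\varphi$ is twice continuously differentiable on $[0,\tau(\eb)]$ with $\varphi''(\tau(\eb))>0$. Then $\pi_\infty-\pi_n=\Theta(1/n)$. There is $a>0$ such that, for all small $\varepsilon>0$, every accepted contract earning at least $\pi_\infty-\varepsilon$ imposes an expected total self-control cost of at least $a/\varepsilon$. In every optimal contract with at most $n$ rounds this cost is $\Theta(n)$ as $n\to\infty$.
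\end{enumerate}
\end{proposition}

The logic is that the first bit of relief from the decoy is the most valuable to the consumer. A compromising contract sells her a large amount of relief at its average value. A box with low odds sells only the first bit, at its marginal value, and an empty box puts her back where that bit can be sold again.

Repetition alone gains nothing. Suppose that no menu follows a lottery. The realized path then passes through menus $C_0,\dots,C_{j-1}$ to a contract $C_j$ without menus, which delivers some distribution $q$. By \eqref{eq:step}, convexity and \eqref{eq:h0}, the loss at $C_i$ is at most $h(e(C_{i+1}))-h(e(C_i))$. Summing gives $\Pi\le s(q)+h(e(q))\le\pi_1$. So a rule that forbids a new offer after a draw removes the entire gain from additional rounds. If there are no lotteries at all, $q$ is degenerate, and the contract of \citet{MNO19} is optimal among deterministic contracts of any length.

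The decoy matters as well. If the consumer always takes a most tempting option, then $d_i=0$ and $L_i\le\psi(\Delta_i)\le\Delta_i\psi(\eb)/\eb$. By \eqref{eq:account}, profit is at most $\max_x\{s(x)+e(x)\psi(\eb)/\eb\}$. In the opening example this bound is $1$.

\subsection{Solving the Problem When Temptation and Self-Control Are Unknown}\label{sec:unknown}

Fix $X$, $u$, $c$ and $y^*$. A \emph{type} is a pair $(v,\varphi)$ as above, with $y^*$ the unique minimizer of $v-u$. The consumer is fully naive. The monopolist does not know her type, so it does not know $z^*$ or $\eb$ either. Ties may now be broken in any way. In particular, the monopolist cannot count on an indifferent consumer to select the contract meant for her.

The difficulty is to price the decoy. A price that is too high weakens the temptation. A price that is too low makes her buy the decoy, which ends the contract, so the right price cannot be found by trial and error. We instead enlarge the decoy gradually. Each increment is priced at what she has just been willing to pay for a very small chance of the same alternative.

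\head{Adaptive Contract} Fix an integer $N\ge2$ and put $\delta=N^{-2}$. When the contract $\Gamma_N$ ends with alternative $x$, the consumer pays $u(x)$ and all the fees she has incurred. Every menu has three options.
\begin{itemize}
\item To \emph{pass} is free, and the contract continues.
\item A \emph{ticket} for $x$ at rate $m>0$ has fee $\delta m$. With probability $\delta$ it delivers $x$ and ends the contract. Otherwise the contract continues.
\item A \emph{decoy} $(z,\alpha,r)$ has fee $r>0$ and ends the contract. It delivers $z$ with probability $\alpha$ and $y^*$ otherwise.
\end{itemize}
An \emph{auction} for $x$ under a given decoy presents tickets at the rates $N,N-\frac1N,\dots,\frac1N$ in turn, and stops as soon as one is bought. Its \emph{result} is the rate of that ticket, or $0$ if she always passes. The contract has three stages, in which the monopolist selects among maximizers by a fixed order on $X$.
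\begin{enumerate}
\item For each $z\ne y^*$ in turn, start from $r_0=N^{-1/2}$. For $j=0,\dots,N-1$, hold an auction for $z$ under the decoy $(z,j/N,r_j)$, call its result $m_j$, and set $r_{j+1}=r_j+m_j/N$. Write $r(z)=r_N$. Afterwards let $\hat z$ maximize $r(z)$.
\item For each $x\ne y^*$, hold an auction for $x$ under the decoy $(\hat z,1,r(\hat z))$, and call its result $m(x)$. Put $m(y^*)=0$, and let $\hat x$ maximize $s(x)+m(x)$.
\item If $m(\hat x)>0$, present $N^3$ successive menus with the same decoy and a ticket for $\hat x$ at rate $(1-\frac1N)m(\hat x)$. If $m(\hat x)=0$, or if the contract survives these menus, deliver $y^*$.
\end{enumerate}

All fees are positive. By backward induction, every type expects to pass at every menu and to end with $y^*$. So $U(\Gamma_N)=0$ and every type accepts. Measured relative to passing, the values $(U,V)$ are $(-\delta m,\,\delta(e(x)-m))$ for a ticket and $(-r,\,t)$ for a decoy, where $t=\alpha e(z)-r\le\eb$.

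Now fix a type. Extend $\varphi$ by zero to negative arguments, and extend $f$ and $\lambda$ accordingly. Then $\varphi$ and $f$ are convex on $\mathbb R$, and $\lambda$ is nonnegative, nondecreasing and left-continuous. Put $\Lambda=\lambda(\eb)<\infty$. Below, the constants and the required size of $N$ depend on the type but not on how ties are broken.

\head{Behavior in an Auction} Let $N>\eb$, and call a decoy \emph{safe} if $r>\varphi(\max\{t,\delta\eb\})$. We claim that she never takes a safe decoy, and that the result $m$ of an auction for $x$ under a safe decoy satisfies
\begin{equation}\label{eq:auction}
\frac{e(x)}{1+\lambda(\max\{t,\delta\eb\})}\le e(x)-m\le\frac{e(x)}{1+\lambda(t-\delta\eb)}+\frac1N .
\end{equation}
Consider the menu with rate $m'$. The ticket has temptation value $\xi=\delta(e(x)-m')\le\delta\eb$, and the highest temptation value is $M=\max\{0,\xi,t\}\le\max\{t,\delta\eb\}$. Passing scores $-\varphi(M)>-r$, so it strictly beats the decoy. If $\xi\le0$, it strictly beats the ticket too. If $\xi>0$, the score of the ticket minus that of passing is
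\[
\varphi(M)-\varphi(M-\xi)-\delta m'=\delta\big[(1+\sigma)(e(x)-m')-e(x)\big],
\]
where $\sigma=[\varphi(M)-\varphi(M-\xi)]/\xi$. By convexity, $\lambda(t-\delta\eb)\le\sigma\le\lambda(\max\{t,\delta\eb\})$.

A purchase at rate $m$ thus implies the first inequality in \eqref{eq:auction}, and that inequality is trivial if $m=0$. A refusal at rate $m'$ implies $e(x)-m'\le e(x)/(1+\lambda(t-\delta\eb))$. The opening rate $N>\eb$ is refused, so the rate $m+1/N$ was presented and refused. This gives the second inequality.

\head{Pricing the Decoy} Fix $z\ne y^*$ in the first stage, and follow the path on which no ticket wins. Write $b=e(z)>0$ and $t_j=jb/N-r_j$. Take $N>\eb$ so large that
\begin{equation}\label{eq:large}
\delta\eb\le\frac{b}{(1+\Lambda)N},\qquad \varphi(\delta\eb)<N^{-1/2},\qquad \frac{2\Lambda\eb+1+\Lambda}{N}<N^{-1/2}.
\end{equation}
We show by induction that
\begin{equation}\label{eq:safe}
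f(t_j)<jb/N\qquad\text{for } j=0,\dots,N.
\end{equation}
This inequality says that $r_j>\varphi(t_j)$. Since also $r_j\ge N^{-1/2}>\varphi(\delta\eb)$, it makes the decoy $(z,j/N,r_j)$ safe.

For $j=0$ we have $f(t_0)=-N^{-1/2}$. Suppose that \eqref{eq:safe} holds up to some $j<N$. Then \eqref{eq:auction} applies to each auction $i\le j$. Its first inequality gives
\begin{equation}\label{eq:incr}
t_{i+1}-t_i=\frac{b-m_i}{N}\ge\frac b{(1+\Lambda)N}\ge\delta\eb .
\end{equation}
With the convention $t_{-1}=t_0-\delta\eb$, we therefore have $t_i-\delta\eb\ge t_{i-1}$ for $0\le i\le j$. Convexity and the second inequality in \eqref{eq:auction} give
\begin{align*}
f(t_{i+1})-f(t_i)&\le(1+\lambda(t_{i+1}))\left[\frac{b}{N(1+\lambda(t_{i-1}))}+\frac1{N^2}\right]\\
&\le\frac bN\big[1+\lambda(t_{i+1})-\lambda(t_{i-1})\big]+\frac{1+\Lambda}{N^2}.
\end{align*}
When we sum over $i=0,\dots,j$, the differences in $\lambda$ telescope to at most $2\Lambda$. By \eqref{eq:large},
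\[
f(t_{j+1})\le-N^{-1/2}+\frac{(j+1)b}N+\frac{2\Lambda\eb+1+\Lambda}N<\frac{(j+1)b}N .
\]
This proves \eqref{eq:safe}, so she takes no decoy in the first stage.

The final decoy is also almost as tempting as a safe decoy can be. Whenever $t_i\ge\delta\eb$, convexity and the first inequality in \eqref{eq:auction} give
\[
f(t_{i+1})-f(t_i)\ge(1+\lambda(t_i))(t_{i+1}-t_i)\ge b/N .
\]
By \eqref{eq:incr} and $t_0=-N^{-1/2}$, only $O(N^{1/2})$ indices have $t_i<\delta\eb$, and $f$ increases at those steps too. Hence $b-O(N^{-1/2})\le f(t_N)<b$. So $t_N$ tends to $\tau(b)$ from below, and $r(z)=b-t_N$ tends to $\psi(e(z))$.

\head{Selling the Prize} The function $\psi$ is strictly increasing and $X$ is finite, so $e(\hat z)=\eb$ for large $N$. The decoy of the last two stages is safe by \eqref{eq:safe}, and its temptation value $t$ tends to $\tau(\eb)$ from below. By \eqref{eq:auction} and the left-continuity of $\lambda$, $m(x)\to\kappa e(x)$ for every $x$. Therefore $s(\hat x)+m(\hat x)\to\pi_\infty$.

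If $\hat x=y^*$, the third stage earns $s(\hat x)+m(\hat x)$. If $\hat x\ne y^*$ and $N$ is large, then $m(\hat x)>0$, so she has bought a ticket for $\hat x$ at that rate under this very decoy. Lowering the rate raises both $U$ and $V$ of the ticket. It leaves $M=t$ unchanged, because $t>\delta\eb$. So she strictly prefers the ticket at every menu of the third stage. She wins with probability $P=1-(1-\delta)^{N^3}\to1$. The expected number of tickets is $P/\delta$, so her expected fees in this stage are $P(1-\frac1N)m(\hat x)$. Thus, conditional on being reached, the third stage earns $\pi_\infty+o(1)$.

She buys at most one ticket in each auction. The contract therefore ends before the third stage with probability at most $|X|(N+1)\delta\to0$. Earlier fees only add to profit, and profit is at least $\min_xs(x)$ on every path. Hence $\liminf_N\Pi(\Gamma_N)\ge\pi_\infty$. Since $\Pi(\Gamma_N)\le\pi_\infty$ by Propositions \ref{prop:main} and \ref{prop:limit}, we arrive at the following.

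\begin{proposition}\label{prop:unknown}
Let the consumer be fully naive, and let $X$, $u$, $c$ and $y^*$ be known. The contracts $\Gamma_N$ depend on nothing else and are accepted by every type. For every type $(v,\varphi)$, and however ties at menus are broken,
\[
\lim_{N\to\infty}\Pi(\Gamma_N)=\pi_\infty(v,\varphi).
\]
This limit is the supremum of profit over all accepted contracts for a monopolist who knows the type and controls ties.
\end{proposition}

The convergence is type by type, and that is enough for the Bayesian screening problem. Suppose that $s(y^*)\ge0$, so that no type is worth turning away, and take any prior over types with measurable tie-breaking. Profit under $\Gamma_N$ is bounded below uniformly. By Fatou's lemma, the supremum of expected profit equals $\E\,\pi_\infty(v,\varphi)$. Private information about temptation and self-control then costs the monopolist nothing, even though it is infinite-dimensional. We make no such claim when $u$ or $y^*$ is private, or when $\beta>0$.

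\subsection{Limit Profit for a Piecewise Linear Cost Function}

To study willpower, \citet{MNO19} use the cost function
\[
\varphi(t)=\begin{cases} lt & \text{if } t\le w,\\ lw+k(t-w) & \text{if } t>w,\end{cases}
\]
with $k>1>l>0$, and they read the kink $w$ as a stock of willpower. In their solution, profit falls gradually over two intermediate ranges of $w$. We compare this with the limit profit from a fully naive consumer. Since $\tau(\eb)>w$ exactly when $(1+l)w<\eb$, Proposition \ref{prop:limit} gives
\[
\pi_\infty=\begin{cases}
\displaystyle\max_{x\in X}\left\{\frac{u(x)+kv(x)}{1+k}-c(x)\right\} & \text{if } (1+l)w<\eb,\\[3ex]
\displaystyle\max_{x\in X}\left\{\frac{u(x)+lv(x)}{1+l}-c(x)\right\} & \text{if } (1+l)w\ge\eb .
\end{cases}
\]

For $w<\eb/(1+l)$, the limit profit is the same as at $w=0$. The decoy uses up the stock of willpower, and boxes with low odds keep the consumer on the steep part of her cost function. The two intermediate ranges disappear. The gain over one round can be arbitrarily large in relative terms. If $s\equiv0$, then $\pi_1=\psi(\eb)$ and $\pi_\infty=\kappa\eb$. As $w$ rises to the threshold, $\pi_\infty/\pi_1$ tends to $k(1+l)/(l(1+k))$, which is unbounded as $l\downarrow0$.

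For $w\ge\eb/(1+l)$, no decoy that she would refuse can push her past the kink. Her cost function is linear on the relevant range, and one round is optimal. Thus, when the number of rounds is unrestricted, willpower lowers the monopolist's profit only once it is large enough to withstand the strongest decoy.

\end{document}
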